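# The Sample Complexity of the Multiple Manifold Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple manifold problem, a deep ReLU network is trained by gradient descent on samples from two manifolds and must then label every point of both correctly. We determine the number of samples this takes in the kernel regime, up to logarithmic factors. For $d$-dimensional classes at distance $\Delta$, with density bounded below by $\rho$, the answer is $\rho^{-1}\Delta^{-d(d+1)/2}$ at every fixed depth $L\ge2$. The upper bound needs no certificate and no smoothness, and does not involve the ambient dimension. For curves it replaces a requirement of at least $\Delta^{-10}$ samples by $\Delta^{-1}$, which no algorithm can improve. For $d\ge2$, a matching lower bound shows that wide networks need polynomially more samples than the nearest neighbor rule. The main tool is a dimension-free weighted inequality that bounds the prediction error by the square of the classical power function.

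## 1 Introduction

A classifier trained on finitely many examples is often expected to be right on a continuum of inputs, such as all rotations of an image. Buchanan, Gilboa and Wright [2] formalized this demand as the *multiple manifold problem*. Two disjoint submanifolds of the sphere carry the labels $\pm1$, and a fully-connected ReLU network of depth $L$ and width $n$ is trained on $N$ samples. One asks which $(L,n,N)$ guarantee that every point is labeled correctly.

The main theorem of [2] concerns curves. It assumes that an integral equation has a small solution, called a certificate, and takes $N\ge L^{10}$ and $n\approx L^{99}$. A certificate is constructed there for two coaxial circles at distance $\Delta$ when $L\ge C/\Delta$, so the guarantee uses at least $\Delta^{-10}$ samples. The nearest neighbor rule needs about $\Delta^{-1}$. We show that this gap disappears for curves, and that a polynomial gap is real in every higher dimension.

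**Theorem (informal).** *Fix a depth $L\ge2$. Let the classes be $d$-dimensional and $\Delta$-separated, and let balls of radius $r$ around data points have mass at least $\rho r^d$. Gradient descent on a network of polynomial width separates the classes with margin $1/2$ from $\tilde O(\rho^{-1}\Delta^{-d(d+1)/2})$ samples. For $d=1$ no algorithm needs fewer, and for $d\ge2$ wide networks do not need fewer, up to logarithmic factors.*

The contributions are the following.

- *Optimal sample size for curves.* For the curves of [2], with the remaining geometric constants fixed, $L=2$, $N=\tilde O(\Delta^{-1})$ and $n=\tilde O(\Delta^{-22})$ suffice unconditionally (Corollary 1).
- *The exact exponent in every dimension.* The upper bound holds for arbitrary sets with $d$-dimensional packing numbers (Theorem 1). The lower bound holds for pairs of smooth tori (Theorem 2).
- *A weighted inequality for the neural tangent kernel.* It applies to arbitrary point configurations in any dimension (Theorem 3).

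### 1.1 Related Work

**Deep networks and low-dimensional structure.** The closest work after [2] is that of Wang, Buchanan, Gilboa and Wright [16], who construct certificates for $C^5$ curves whose points make angles of at most $\pi/2$. Their depth is at least exponential in length times curvature and polynomial in $1/\Delta$. Their width and sample size are polynomial in the depth. Neither paper identifies the necessary sample size.

**Analyses of neural network training.** We use the neural tangent kernel (NTK) [11], and take the finite-width estimates from [2] and from Cao and Gu [3]. Sharp guarantees for the *average* error of deep networks are known under margin or source conditions [12, 17] and for Gaussian mixtures [15]. Uniform rates for kernel methods are known under source and embedding conditions [5, 6]. Those conditions leave the dependence on $\Delta$ implicit.

**Kernel approximation.** The NTK and the Laplace kernel have the same function space [1, 4, 8]. Our Lemma C.1 follows the singularity analysis of Chen and Xu [4] and makes it quantitative in $L$. For regular domains or designs, the power function bound can be improved by superconvergence [14] or by localization [9]. The idea of testing against a power of the distance to a point comes from the work of Mayboroda and Maz'ya [13] on polyharmonic functions in arbitrary domains. Our lower bound uses a weak but perfectly predictive coordinate, an idea familiar from work on non-robust features [10].

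## 2 Problem Formulation and Main Results

### 2.1 Data Model and Network Definitions

Let $\mathcal M=\mathcal M_+\cup\mathcal M_-$ be a union of two compact subsets of $\mathbb S=\mathbb S^{n_0-1}$. Let $\mu$ be a probability measure on $\mathcal M$, and let $f_\star=\pm1$ on $\mathcal M_\pm$. Distances are Euclidean, and $\mathbb B(z,R)$ is a closed ball. For parameters $d\ge1$, $A\ge A_0\ge1$ and $\Delta,\rho\in(0,1]$, we assume:

- **(H1)** $|x-x'|\ge\Delta$ for $x\in\mathcal M_+$ and $x'\in\mathcal M_-$.
- **(H2)** For $z\in\mathbb S$ and $0<r\le R$, an $r$-separated subset of $\mathcal M\cap\mathbb B(z,R)$ has at most $A(R/r)^d$ points. If $R\le\Delta$, it has at most $A_0(R/r)^d$.
- **(H3)** $\mu(\mathbb B(x,r))\ge\rho r^d$ for $x\in\mathcal M$ and $0<r\le1$.

The network and the algorithm are those of [2]. Set $\alpha^0(x)=x$, $\alpha^\ell(x)=[W^\ell\alpha^{\ell-1}(x)]_+\in\mathbb R^n$ for $1\le\ell\le L$, and $f_\theta=W^{L+1}\alpha^L$. The initial weights are independent, with law $\mathcal N(0,2/n)$ in the hidden layers and $\mathcal N(0,1)$ in the last layer. Let $\mu^N$ be the empirical measure of $N$ independent samples from $\mu$. With $\zeta_k=f_{\theta_k}-f_\star$, all layers are trained by
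$$\theta_{k+1}=\theta_k-\tau\int\zeta_k(x)\nabla f_{\theta_k}(x)\,d\mu^N(x),$$
where the ReLU is given derivative $0$ at the origin.

### 2.2 Error Dynamics and Error Measures

Let $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$, and write $\kappa_1^{(j)}$ for the $j$-fold composition. The initial NTK is close to $(nL/2)K$, where
$$K(y,y')=\frac1L\sum_{\ell=0}^{L-1}\kappa_1^{(\ell)}(u)\prod_{j=\ell}^{L-1}\kappa_0\big(\kappa_1^{(j)}(u)\big),\qquad u=\langle y,y'\rangle .$$
Note that $K(y,y)=1$. For a positive semidefinite kernel $P$, a finitely supported complex measure $\nu$ and a function $f$, put
$$P\nu=\int P(\cdot,y)\,d\nu(y),\qquad \|\nu\|_P^2=\iint P\,d\bar\nu\,d\nu,\qquad \|f\|_P=\sup_{\|\nu\|_P\le1}|\nu(f)|.$$
The last quantity is the reproducing kernel Hilbert space norm. On the space of $K$, let $K_x=K\delta_x$ and $\Sigma=\int K_y\otimes K_y\,d\mu^N(y)$, so that $0\preceq\Sigma\preceq I$.

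Put $\eta=\tau nL/2$. The nominal error evolves by the map $\mathcal Tg=g-\eta K(g\mu^N)$. We have $(\mathcal T^kg)(x)=\sigma_{k,x}(g)$ for the *error measures*
$$\sigma_{0,x}=\delta_x,\qquad \sigma_{k+1,x}=\sigma_{k,x}-\eta\,(K\sigma_{k,x})\,\mu^N .$$
These do not depend on the labels or on the weights. For $\eta\le1$,
$$K\sigma_{k,x}=(I-\eta\Sigma)^kK_x,\qquad \|\sigma_{k,x}\|_{\rm TV}\le1+\sqrt{k\eta}.\tag{2.1}$$
The second bound follows from Cauchy–Schwarz and $\eta\sum_j\xi(1-\eta\xi)^{2j}\le1$ for $\xi\in[0,1]$.

### 2.3 Main Results and Proof Outline

**Theorem 1.** *Assume (H1)–(H3). Let $L\ge2$ and $0<\delta\le1/e$, and put*
$$\Lambda=\Big\lceil C_0\log\frac{LA}{\rho\Delta\delta}\Big\rceil,\qquad h=\frac{\Delta^{(d+1)/2}}{\sqrt A\,(L\Lambda)^{C_1}},\qquad T=\frac{\Lambda^3}{\rho h^{d+1}}.$$
*Suppose that*
$$N\ge\frac{\Lambda^2}{\rho h^d},\qquad n\ge\big(L\Lambda\log(Nn_0)\big)^{C_2}\,T^{11},\qquad 0<\tau\le\frac1{nL}.$$
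*Then, with probability at least $1-\delta$, the iterate $k=\lceil 2T/(nL\tau)\rceil$ satisfies*
$$\sup_{x\in\mathcal M}|f_{\theta_k}(x)-f_\star(x)|\le\tfrac12 .$$
*The constants $C_0,C_1,C_2$ depend only on $d$ and $A_0$.*

The curves of [2] have curvature at most $\kappa$ and density at least $\rho_{\min}$. They also satisfy a regularity condition with constants $c_\lambda\le1\le K_\lambda$: two points of one curve at angle at most $s\le c_\lambda/\kappa$ are at intrinsic distance at most $K_\lambda s$.

**Corollary 1.** *Consider two such curves at distance $\Delta$, and let $r_\kappa=c_\lambda/(\pi K_\lambda\kappa)$. Theorem 1 applies with separation parameter $\Delta'=\min\{\Delta,r_\kappa\}$ and*
$$d=1,\quad A_0=18,\quad A=18+\operatorname{len}(\mathcal M)/r_\kappa,\quad \rho=\min\{\rho_{\min},\mu(\mathcal M_+),\mu(\mathcal M_-)\}.$$
*At any fixed depth $L\ge2$, therefore, $N=\tilde O\big(\sqrt A/(\rho\Delta')\big)$ samples suffice.*

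The dependence on $\rho$ and $\Delta$ is sharp.

**Theorem 2.** *Fix integers $d\ge1$, $L\ge2$ and $n_0\ge2d+4$. There are $c,C>0$, depending only on $d$ and $L$, such that the following holds for $\rho,\Delta\le c$. An "instance" is a pair of smooth $d$-dimensional tori with a bounded density, satisfying (H1)–(H3) with $A=A_0=C$.*

*(a) If $N\le c\rho^{-1}\Delta^{-d}$, then for every learning algorithm there is an instance on which it misclassifies some point with probability at least $1/3$.*

*(b) Let $d\ge2$ and $N\le c\rho^{-1}\Delta^{-d(d+1)/2}$. For every $\eta\in(0,1/2]$ and $k\ge0$ there is an instance such that, for all large $n$ and $\tau=2\eta/(nL)$,*
$$\mathbb P\big[\min\nolimits_{\mathcal M}f_\star f_{\theta_k}<\tfrac12\big]\ge\tfrac13 .$$
*If also $N\ge C\Delta^{-d}$, then with probability at least $1/3$ the network either misclassifies a point of $\mathcal M$ or has $f_\star f_{\theta_k}<1/2$ at a training point.*

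Theorem 1 rests on an inequality for a kernel adapted to the test point $x$. Define
$$w(y)=\sqrt{1-\langle x,y\rangle^2},\qquad \varrho(y,y')=\sqrt{1-u^2},$$
and abbreviate $w=w(y)$, $w'=w(y')$. The following kernels are positive semidefinite:
$$G=w+w'-\varrho,\qquad \Gamma=\tfrac12(w^2+w'^2-\varrho^2),\qquad Q_x=(1+u)(1+G^2+ww'+\Gamma).\tag{2.2}$$

**Theorem 3.** *Let $L\ge2$ and $x\in\mathbb S$. Let $\sigma$ be a finitely supported complex measure with $\operatorname{Re}\big[\overline{\sigma(\{y\})}\,(K\sigma)(y)\big]\le0$ for all $y\ne\pm x$. Then, for an absolute constant $C$,*
$$\|\sigma\|_{Q_x}\le L^C\max\{|K\sigma(x)|,\,|K\sigma(-x)|\}.$$

We apply Theorem 3 to ridge regression with a complex parameter and recover gradient descent by a contour integral. We then pair the resulting error measures with an extension of $f_\star$ that has small $Q_x$-norm.

## 3 Key Proof Elements

### 3.1 Squaring the Power Function

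Suppose the sample is $h$-dense, and let $\sigma$ be the error measure of kernel interpolation at $x$. The power function $\|\sigma\|_K$ is of order $\sqrt h$, and the labels can have $K$-norm of order $\Delta^{-(d+1)/2}$. The usual estimate $|\sigma(f)|\le\|\sigma\|_K\|f\|_K$ therefore asks for $h\approx\Delta^{d+1}$.

But $K\sigma$ vanishes on the sample, so Theorem 3 applies, and $K\sigma(x)=\|\sigma\|_K^2$ is of order $h$. A separate argument controls $K\sigma(-x)$. This replaces $\sqrt h$ by $h$ and halves the exponent. The mechanism is the identity
$$(w+w')\,G=\tfrac12G^2+ww'+\Gamma,\tag{3.1}$$
obtained by squaring $\varrho=w+w'-G$. The kernel $G$ carries the singular part of the NTK, and (3.1) shows that it stays positive after weighting by $w$.

### 3.2 Extending the Labels

We need a function close to $f_\star$ whose $Q_x$-norm is still of order $\Delta^{-(d+1)/2}$. Sobolev extension would introduce constants depending on $n_0$. We instead build an exact partition of unity on $\mathcal M$ from Laplace bumps at a sequence of scales. Up to logarithms, the bumps at distance about $R$ from $\pm x$ contribute $\sqrt A\,R^{(d-1)/2}\Delta^{-(d+1)/2}$, and we sum over dyadic $R$.

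### 3.3 Why the Exponent Is Sharp

Take two corrugated tori whose labels cost $\Delta^{-(d+1)/2}$ to represent. Shift them by $\pm\epsilon$ in a new coordinate, where $\epsilon=C\Delta^{(d+1)/2}$. A linear function now fits the labels more cheaply, and the nominal predictor never has larger norm than this function. It therefore fails on a patch where the new coordinate is reversed. Such a patch can have mass $O(\rho\epsilon^d)$, so a smaller sample misses it.

## 4 Discussion

**Depth and time.** At fixed depth, Theorem 1 uses $\tilde O(\Delta^{-2})$ iterations for curves. This does not improve on the $L^{83/44}$ iterations of [2] at $L\approx1/\Delta$. We have not optimized the powers of $L$, and we claim no improvement on $L^{10}$ when a large depth is prescribed. The gain in samples comes with taking $L$ constant.

**Smoother classes.** Optimality refers to the class (H1)–(H3). The hard instances have curvature that grows as $\Delta\to0$. The sharp exponent at bounded curvature remains open.

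**Beyond the NTK regime.** Theorem 2(b) concerns wide networks. It leaves open whether feature learning can reach the nearest neighbor rate $\rho^{-1}\Delta^{-d}$ when $d\ge2$.

## References

1. A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
2. S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021. arXiv:2008.11245.
3. Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019. arXiv:1905.13210.
4. L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
5. Y. Cheng, Z. Chen, Q. Lin. Optimal confidence band for kernel gradient flow estimator. arXiv:2605.05768.
6. S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. JMLR, 2020.
7. P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.
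8. A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.
9. T. Hangelbroek, F. Narcowich, J. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. SIAM J. Math. Anal., 2010.
10. A. Ilyas et al. Adversarial examples are not bugs, they are features. NeurIPS, 2019.
11. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
12. Li, Lei, Guo, Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. arXiv:2510.02779.
13. S. Mayboroda, V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. Invent. Math., 2014.
14. R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. Math. Comp., 1999.
15. K. Tikhomirov. Deep networks learn Gaussian mixtures at near optimal separation. arXiv:2612.17802.
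16. T. Wang, S. Buchanan, D. Gilboa, J. Wright. Deep networks provably classify data on curves. NeurIPS, 2021. arXiv:2107.14324.
17. J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.

## Appendices: Summary of Contents

Appendix A fixes conventions. Appendix B proves Theorems 1 and 2 and Corollary 1. Appendix C analyzes the kernel and proves Theorem 3. Appendix D extends the labels.

## A Extended Problem Formulation

**Constants.** Unless stated otherwise, $c,C>0$ depend only on $(d,A_0)$, and never on $C_0,C_1,C_2$. They are absolute in Lemma B.2 and Appendix C. We write $a\lesssim b$ for $a\le L^Cb$. For kernels, $P\preceq P'$ means that $P'-P$ is positive semidefinite, and $P\lesssim P'$ means $P\preceq L^CP'$.

We choose $C_1\ge1$ first, then $C_0$, then $C_2$. Each of $L,\Lambda,\sqrt A,1/\Delta,1/h$ is at most $T$. Also $(\log T)/\Lambda\to0$ as $C_0\to\infty$, uniformly in the remaining parameters. A quantity is *negligible* if it is bounded by $T^Ce^{-c\Lambda}$. For large $C_0$, every negligible quantity below is at most $h$.

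**Kernels.** Products of kernels are pointwise. We use these standard facts:

- Multiplication by a positive semidefinite kernel preserves $\preceq$.
- $\|f\|_P\le a$ if and only if $f\otimes f\preceq a^2P$. Hence $\|fg\|_{PP'}\le\|f\|_P\|g\|_{P'}$.
- If $P=\sum p_ju^j$ with $p_j\ge0$, then $P\succeq0$ and $\|\sum g_j\langle x,\cdot\rangle^j\|_P^2\le\sum g_j^2/p_j$.

Put
$$B=\sum_{j\ge0}(j+1)^{-3/2}u^j,\qquad B'=\sum_{j\ge0}(j+1)^{-5/2}u^j .$$
Comparing coefficients shows that $B$ is equivalent, up to absolute constants, to both $2-|y-y'|$ and $(1+u)(2-\varrho)$. It also gives $B^2\preceq CB$, so that $\|fg\|_B\le C\|f\|_B\|g\|_B$.

Let $D$ be either $|y-y'|$ or $\varrho=\|yy^\top-y'y'^\top\|_F/\sqrt2$. Both are Euclidean distances between images of $y$ and $y'$, so $e^{-aD^2}\succeq0$ for $a>0$. We have
$$e^{-sD}=\frac s{2\sqrt\pi}\int_0^\infty e^{-aD^2}e^{-s^2/4a}\frac{da}{a^{3/2}},\qquad sD=\frac s{2\sqrt\pi}\int_0^\infty(1-e^{-aD^2})\frac{da}{a^{3/2}} .$$
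Let $G_p=D(y,p)+D(y',p)-D(y,y')$. The two formulas give $0\le\|\nu-\nu(1)\delta_p\|^2_{e^{-sD}}\le s\|\nu\|^2_{G_p}$. Consequently
$$\|1-e^{-sD(\cdot,p)}\|_{G_p}\le\sqrt s,\qquad e^{-s|y-y'|}\preceq CsB\quad(s\ge1).\tag{A.1}$$
The second bound uses $\|\nu\|_{G_p}=\|\nu-\nu(1)\delta_p\|_{2-D}\le C\|\nu\|_B$.

## B Proofs of the Main Results

### B.1 Main Results

**Proof of Theorem 1.** Here $\eta\le1/2$ and $t=k\eta\in[T,2T]$. A maximal $h/2$-separated subset of $\mathcal M$ has at most $A(4/h)^d$ points. Apply Chernoff's bound to the balls of radius $h/2$ around them. With probability at least $1-\delta/3$,
$$\mu^N(\mathbb B(y,h))\ge m_h:=2^{-d-1}\rho h^d\qquad\text{for all }y\in\mathcal M.\tag{B.1}$$
Fix such a sample.

Let $\mathrm{Lip}$ be the constant in Lemma B.2(iii). Let $Y$ consist of the sample and a maximal separated subset of $\mathcal M$ at scale $\min\{\Delta/2,1/(4\,\mathrm{Lip})\}$. Apply Lemma B.2 with failure probability $\delta/3$, noting that $\Lambda'\le C(L+\Lambda+\log(Nn_0n))$. It suffices to prove $|\zeta_k|\le1/4$ on $Y$. For $x\in Y$,
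$$|\zeta_k(x)|\le|\zeta_k(x)-\sigma_{k,x}(\zeta_0)|+|\sigma_{k,x}(f_\star)|+|\sigma_{k,x}(f_{\theta_0})|.$$
The first term is at most $1/12$ for large $C_2$, by Lemma B.2(i). The second is at most $1/12$ for large $C_1$, by Lemma B.1.

For the third term, condition on hidden layers satisfying Lemma B.2(ii). Then $Z(x)=\sigma_{k,x}(f_{\theta_0})$ is a centered Gaussian process on $Y$. Since $\kappa_1^{(L)}\lesssim K$ by Lemma C.1, every real measure $\nu$ on $Y$ satisfies
$$\operatorname{Var}\nu(f_{\theta_0})\lesssim\|\nu\|_K^2+\varepsilon_0\|\nu\|_{\rm TV}^2 .$$
The same lemma gives $\|K_x-K_{x'}\|_K^2\lesssim|x-x'|$. By (2.1) and Lemma B.1,
$$\operatorname{Var}Z(x)\lesssim h+T\varepsilon_0,\qquad \operatorname{Var}\big(Z(x)-Z(x')\big)\lesssim|x-x'|+T\varepsilon_0 .$$
In Dudley's entropy integral, bound the covering numbers by $|Y|$ at scales below $L^C\sqrt{T\varepsilon_0}$, and by (H2) at larger scales. With Gaussian concentration, this gives
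$$\max_Y|Z|\lesssim\sqrt{h\Lambda}+\sqrt{T\varepsilon_0\Lambda'}$$
with probability at least $1-\delta/3$. For large $C_1$ and $C_2$, this is at most $1/12$. ∎

**Proof of Corollary 1.** Let $R\le r_\kappa$. Two points of one curve in $\mathbb B(z,R)$ make an angle of at most $\pi R$. They are therefore joined by an arc of length at most $\pi K_\lambda R\le1/\kappa$. By the curvature bound, such an arc is at most twice as long as its chord, so its length is at most $4R$.

Each curve thus meets the ball within an arc of length $8R$, which holds at most $9R/r$ points of an $r$-separated set. For $R>r_\kappa$, use the global bound $\operatorname{len}(\mathcal M)/r+2$. This proves (H2). Finally, $\mathbb B(x,r)$ contains either an arc of length $r$ or a whole curve, which proves (H3). ∎

**Proof of Theorem 2.** Constants here depend on $(d,L)$. Embed the flat torus $\mathbb T^{d+2}$ in $\mathbb S$ by the bi-Lipschitz map
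$$\iota(\vartheta)=(e^{i\vartheta_1},\dots,e^{i\vartheta_{d+2}})/\sqrt{d+2}.$$
Our classes are graphs $\mathcal M_\pm=\{\iota(\vartheta,H_\pm(\vartheta)):\vartheta\in\mathbb T^d\}$ of smooth maps $H_\pm:\mathbb T^d\to[-1,1]^2$ with Lipschitz constant at most $10$. They satisfy (H2) with $A=A_0=C$, and their distance is at least $c\min|H_+-H_-|$.

We sample parameters in $\mathbb T^d\times\{\pm\}$ from the constant density $C\rho$ plus extra mass, which is at least $1/2$. This gives (H3). Two instances with the same parameter law produce the same data unless a sampled parameter lies where their maps differ.

*(a)* Start from $H_\pm=(\pm b,0)$ with $b=C\Delta$, and place the extra mass away from the ball $\{|\vartheta|\le b\}$. In one instance, lower $H_+$ on this ball so that $H_+(0)=0$. In the other, raise $H_-$ so that $H_-(0)=0$. The point $\iota(0)$ has opposite labels in the two instances. The samples agree with probability at least $1-CN\rho\Delta^d\ge2/3$, so one of the two error probabilities is at least $1/3$.

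*(b)* Let $m=\lfloor c/\Delta\rfloor$ and $\epsilon=C_3m^{-(d+1)/2}$, where $C_3$ is chosen below. For small $\Delta$ we have $\epsilon<1/m$. The base instance is
$$H_\pm(\vartheta)=\big((\cos m\vartheta_1\mp1)/m,\ \pm\epsilon\big).$$
For $j\in\mathbb Z_{2m}^d$, let $\vartheta^j=\pi j/m$ and $z_j=\iota(\vartheta^j,0,\epsilon)$. Call $j$ even if $j_1$ is even; then $z_j\in\mathcal M_+$. Spread the extra mass uniformly over the balls of radius $\epsilon^3$ around the even $\vartheta^j$ on the positive sheet.

For even $j$, form the instance $\mathcal I_j$ as follows. At $\vartheta^{j+le_1}$, for each odd $l\le d$, raise the last coordinate of $H_-$ to $\epsilon$ with a bump of radius $\epsilon$. In $\mathcal I_j$, the point $z_{j+le_1}$ lies in $\mathcal M$ and has label $(-1)^l$ for $0\le l\le d$. Put
$$\nu_j=\sum_{l=0}^d(-1)^l\binom dl\delta_{z_{j+le_1}} .$$

For the kernel $2-|y-y'|$, the inner product of $\nu_j$ and $\nu_{j'}$ is a finite difference of order $2d$ of a multiple of $\big(\sum_{i\le d}(1-\cos\vartheta_i)\big)^{1/2}$. This function is $O(|\vartheta|)$, and its derivatives of order $2d$ are $O(|\vartheta|^{1-2d})$. The inner product is therefore $O\big(m^{-1}(1+|j-j'|)^{1-2d}\big)$, with distances taken cyclically. Since $d\ge2$, the Gram matrix has absolute row sums $O(1/m)$. By Lemma C.1,
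$$\sum_{j\text{ even}}|\nu_j(F)|^2\le Cm^{-1}\|F\|_K^2\qquad\text{for every }F.\tag{B.2}$$

On the base instance, $f_\star$ agrees with a linear function $f_{\rm lin}$ satisfying $\|f_{\rm lin}\|_K\le C/\epsilon$. For any base sample, put $F=(I-(I-\eta\Sigma)^k)f_{\rm lin}$. Then $\|F\|_K\le C/\epsilon$, so by (B.2) the average of $|\nu_j(F)|^2$ over even $j$ is at most $C/C_3^2$. For large $C_3$, Markov's inequality and averaging over the sample yield a fixed $j$ with
$$\mathbb P\big[|\nu_j(F)|\le\tfrac18\big]\ge0.95 .$$

Train on $\mathcal I_j$. Its sample equals the base sample with probability at least $1-CN\rho\epsilon^d\ge0.95$. In that case, since $\delta_z-\sigma_{k,z}$ is supported on the sample, Lemma B.2 gives
$$f_{\theta_k}(z)=F(z)+\sigma_{k,z}(f_{\theta_0})+o_{\mathbb P}(1)\qquad(n\to\infty)$$
at the sample points and on the support of $\nu_j$. Given the sample, the middle term is a symmetric process. So for large $n$, with probability at least $1/3$,
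$$\sum_{l=0}^d\binom dl(f_\star f_{\theta_k})(z_{j+le_1})=\nu_j(f_{\theta_k})<\tfrac12 .$$
Then either some term with $l\ge1$ is negative, or the term with $l=0$ is below $1/2$. This proves the first claim.

If $N\ge C\Delta^{-d}$, then with probability at least $0.95$ a training point lies within $C\epsilon^3$ of $z_j$. Substituting it for $z_j$ changes $\nu_j(F)$ by at most $C\epsilon^{3/2}\|F\|_K\le1/8$. The same argument applies, because $0.85/2>1/3$. ∎

### B.2 Supporting Results on Dynamics

**Lemma B.1 (Nominal error).** *In the setting of Theorem 1, assume (B.1). Then for every $x\in\mathcal M$,*
$$\|\sigma_{k,x}\|_K^2\lesssim h,\qquad |\sigma_{k,x}(f_\star)|\lesssim\Lambda^Ch\sqrt A\,\Delta^{-(d+1)/2}.$$

*Proof. Step 1: the power function.* For $z\in\mathbb S$, let $r_z=\max\{h,\operatorname{dist}(z,\mathcal M)\}$. The ball $\mathbb B(z,2r_z)$ has empirical mass at least $m_h$. Comparing $f(z)$ with the values of $f$ on this ball gives
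$$|f(z)|^2\lesssim r_z\|f\|_K^2+\langle f,\Sigma f\rangle/m_h .$$
By duality,
$$\langle K_z,(I+\Sigma/s)^{-1}K_z\rangle\lesssim r_z\qquad(0<s\le hm_h).\tag{B.3}$$
For large $C_0$ we have $21\Lambda^2/t\le hm_h$. The first claim follows from (B.3) with $s=1/t$ and the inequality $(1-\eta\xi)^{2k}\le(1+t\xi)^{-1}$.

*Step 2: complex ridge regression.* Let $\operatorname{Re}\lambda=1/t$ and $|\lambda|\le hm_h$. Put
$$U_z=\lambda(\lambda+\Sigma)^{-1}K_z,\qquad \sigma_z=\delta_z-\lambda^{-1}U_z\,\mu^N .$$
Then $K\sigma_z=U_z$, $|U_z|\le1$ and $\|\sigma_z\|_{\rm TV}\le1+t$. Any linear combination $\sigma$ of $\sigma_x$ and $\sigma_{-x}$ satisfies
$$\sigma(\{y\})=-\lambda^{-1}(K\sigma)(y)\,\mu^N(\{y\})\qquad(y\ne\pm x),$$
so Theorem 3 applies to it.

Let $r=r_{-x}$, and define
$$a_{11}=U_x(x),\qquad a_{22}=U_{-x}(-x),\qquad a_{12}=U_x(-x)=U_{-x}(x).$$
For $\xi\ge0$ we have $|\lambda+\xi|\ge(|\lambda|+\xi)/\sqrt2$. So (B.3) and Cauchy–Schwarz give $|a_{11}|\lesssim h$, $|a_{22}|\lesssim r$ and $|a_{12}|^2\lesssim hr$.

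*Step 3: the antipode.* We claim that $|a_{12}|\lesssim\Lambda^Ch$. This is clear if $r=h$, so suppose $\operatorname{dist}(-x,\mathcal M)=r>h$. The measure $\sigma=a_{22}\sigma_x-a_{12}\sigma_{-x}$ has
$$K\sigma(-x)=0,\qquad K\sigma(x)=a_{11}a_{22}-a_{12}^2 .$$
Theorem 3 gives $\|\sigma\|_{Q_x}\lesssim hr$.

Take $g$ from Lemma D.3, and put $\phi=1-e^{-\Lambda^2w/r}$ and $\chi=(1-g)(1-\phi^2)$. Then $\chi(-x)=1$, and $\chi$ is negligible on $\mathcal M$. Indeed, if $w(y)\ge r/\Lambda$, then $1-\phi(y)^2\le2e^{-\Lambda}$. Otherwise $y\in\mathcal M$ is within $\sqrt2r/\Lambda$ of $x$ or of $-x$. It must be near $x$, where $1-g$ is negligible.

By (A.1) and Lemma C.2(a), $\|\phi\|_B\lesssim\Lambda/\sqrt r$. Applying Lemma C.2(d) to $(1-g)\phi$ gives $\|\chi\|_{Q_x}\lesssim\Lambda^C/r$. Since $\sigma(\chi)=-a_{12}$ up to a negligible error, the claim follows. Theorem 3 now yields
$$\|\sigma_x\|_{Q_x}\lesssim\Lambda^Ch.\tag{B.4}$$

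*Step 4: gradient descent.* Let $f$ be the function of Lemma D.1. Replacing $f_\star$ by $f$ changes $\sigma_{k,x}(f_\star)$ negligibly, by (2.1). Use Lemma B.3 and the bound $|(1-\eta\xi)^k-e^{-t\xi}|\le C/k$ on $[0,1]$. The spectral theorem gives
$$|\sigma_{k,x}(f)|\le C\Lambda\sup_\lambda|\sigma_x(f)|+C(4^{-\Lambda}+k^{-1})\|f\|_K .$$
Here $1/k\le h$, and $\|f\|_K\lesssim\|f\|_{Q_x}$ by Lemmas C.1 and C.2(a). The second claim follows from (B.4) and Lemma D.1. ∎

**Lemma B.2 (Nominal to finite width).** *Fix the sample and a finite set $Y\subset\mathcal M$ containing it. Let $\eta\le1/2$, $t=\max\{1,k\eta\}$ and $\Lambda'=\log(|Y|nL/\delta)$, and suppose $n\ge(L\Lambda')^Ct^8$. With probability at least $1-\delta$:*

1. *(i) $\max_{x\in Y}|\zeta_k(x)-\sigma_{k,x}(\zeta_0)|\le(L\Lambda')^C(t^{11}/n)^{1/6}$.*
2. *(ii) At initialization, $|\langle\alpha^L(y),\alpha^L(y')\rangle-\kappa_1^{(L)}(u)|\le\varepsilon_0:=(L\Lambda')^C/\sqrt n$ on $Y\times Y$.*
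3. *(iii) $f_{\theta_k}$ is Lipschitz with constant $\mathrm{Lip}=C^L\sqrt{nn_0}$.*

*Proof.* We use two published estimates.

The first is [2, Theorem B.3 and Lemma D.1]. Fix unit vectors $y,y'$, and let $s\ge C\log n$ and $n\ge Cs^4L$. With probability at least $1-Ce^{-cs}$,
$$\big|\langle\nabla f_{\theta_0}(y),\nabla f_{\theta_0}(y')\rangle-\tfrac{nL}2K(y,y')\big|\le\sqrt{s^4nL^3},$$
$$\big|\langle\alpha^L(y),\alpha^L(y')\rangle-\kappa_1^{(L)}(u)\big|\le C\sqrt{s^3L/n}.$$
Take $s=C\Lambda'$ and a union bound over $Y\times Y$. This proves (ii). A Gaussian tail bound then gives $\max_Y|\zeta_0|\le C\sqrt{\Lambda'}$.

The second is [3, Lemma 4.1], whose last layer is our $W^{L+1}/\sqrt n$. Let $\omega\le cL^{-6}\log^{-3/2}n$. With probability at least $1-C|Y|L^2e^{-cn\omega^{2/3}L}$, for all $y\in Y$ and all $\theta,\theta'$ within Euclidean distance $\omega$ of $\theta_0$,
$$|f_{\theta'}(y)-f_\theta(y)-\langle\nabla f_\theta(y),\theta'-\theta\rangle|\le\beta\|\theta'-\theta\|,\qquad\beta=C\omega^{1/3}L^3\sqrt{n\log n}.$$

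Take $\omega=Ct\sqrt{\Lambda'/n}$. For $\|\theta-\theta_0\|\le\omega/2$ and $\|v\|=\omega/2$, apply the last inequality to the three pairs from $\{\theta_0,\theta,\theta+v\}$. This gives $\|\nabla f_\theta(y)-\nabla f_{\theta_0}(y)\|\le4\beta$, and hence $\|\nabla f_\theta(y)\|\le2\sqrt{nL}$.

Write $\|\cdot\|_N$ for the norm of $L^2(\mu^N)$. While the iterates stay within $\omega/2$ of $\theta_0$,
$$\|\theta_{j+1}-\theta_j\|\le\frac{4\eta\|\zeta_j\|_N}{\sqrt{nL}},\qquad \zeta_{j+1}=\mathcal T\zeta_j+e_j,\qquad\max_Y|e_j|\le\eta\varepsilon\|\zeta_j\|_N,$$
where $\varepsilon=(L\Lambda')^C(t^2/n)^{1/6}\le1/t$. Since $\mathcal T$ contracts $\|\cdot\|_N$, we get $\|\zeta_j\|_N\le3\|\zeta_0\|_N$. For a large constant in $\omega$, induction shows that the iterates do stay within $\omega/2$ up to step $k$.

Finally, $\zeta_k-\mathcal T^k\zeta_0=\sum_{j<k}\mathcal T^{k-1-j}e_j$. By (2.1), this is at most $Ct^{3/2}\varepsilon\sqrt{\Lambda'}$ on $Y$, which proves (i). For (iii), multiply the standard operator norm bounds for the Gaussian weight matrices and use $\omega\le1$. ∎

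### B.3 Auxiliary Results

**Lemma B.3.** *For $t>0$ and an integer $\Lambda\ge2$, there is a complex measure $\varpi$ on the segment $\{\operatorname{Re}\lambda=1/t,\ |\lambda|\le21\Lambda^2/t\}$, of total variation at most $C\Lambda$, such that*
$$\Big|e^{-t\xi}-\int\frac\lambda{\lambda+\xi}\,d\varpi(\lambda)\Big|\le C4^{-\Lambda}\qquad(\xi\ge0).$$

*Proof.* By scaling, take $t=1$. Put $\lambda=1+20\Lambda^2z$, and on $z\in[-i,i]$ let
$$d\varpi=\frac1{2\pi i}\,e^\lambda(1-z^{4\Lambda})^\Lambda\,\frac{d\lambda}\lambda .$$
Its total variation is $O(\log\Lambda)$.

Close the contour with the rays $z=\pm i-s$, $s\ge0$. On them, $|1-z^{4\Lambda}|\le4\Lambda se^{4\Lambda s}$ and $|d\lambda|/|\lambda+\xi|\le ds$. Each ray contributes at most
$$\int_0^\infty(4\Lambda s)^\Lambda e^{-16\Lambda^2s}\,ds\le4^{-\Lambda}.$$
The residue at $\lambda=-\xi$ is $e^{-\xi}(1-s^{4\Lambda})^\Lambda$, where $s=(1+\xi)/(20\Lambda^2)$. It differs from $e^{-\xi}$ by at most $e\Lambda s^{4\Lambda}e^{-16\Lambda^2s}\le C4^{-\Lambda}$. ∎

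## C Kernel Analysis and the Weighted Inequality

Fix $x$, and write $v(y)=\langle x,y\rangle$, $Q=Q_x$ and $Q^\circ=(1+u)(G^2+ww'+\Gamma)$. The kernels $G$, $\Gamma$ and $Q^\circ$ vanish when either argument is $\pm x$. With $\ell_\pm=(1\pm v)/2$, define
$$\nu^\circ=\nu-\nu(\ell_+)\delta_x-\nu(\ell_-)\delta_{-x},\qquad f^\circ=f-f(x)\ell_+-f(-x)\ell_- .$$
Then $\nu^\circ(f)=\nu(f^\circ)$ and $\nu^\circ(1)=\nu^\circ(v)=0$.

### C.1 Proof of Theorem 3

Let $\phi_0,\phi_1$ be the even and odd parts of $K_x$. They are orthogonal in the space of $K$, and $\|\phi_e\|_K^2=\phi_e(x)\gtrsim1$ by Lemma C.1. Put
$$K^\circ=K-\sum_{e=0,1}\frac{\phi_e\otimes\phi_e}{\phi_e(x)},\qquad\text{so that}\qquad\|\nu\|_{K^\circ}=\min_{a,b}\|\nu-a\delta_x-b\delta_{-x}\|_K .$$
Since $Q^\circ\lesssim K$ and $Q^\circ$ vanishes at $\pm x$, we have $Q^\circ\lesssim K^\circ$.

*Step 1: the remainder.* With $J$ and $r_j$ as in Lemma C.1, let
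$$S=K^\circ-JG=\sum_jr_ju^j-J(w+w')-\sum_e\frac{\phi_e\otimes\phi_e}{\phi_e(x)} .$$
We have $\phi_e=-b_ev^ew+\sum_{j\equiv e\ (2)}r_jv^j$ and $\|v^ew\|_{Q^\circ}\le1$. So $\|\phi_e\|_Q\lesssim1$ by Lemma C.2(c). That lemma and $\pm(w+w')\preceq1+ww'$ then give $\pm S\lesssim Q$.

The kernel $S$ vanishes at $\pm x$, so we may add masses at $\pm x$ to either argument of its bilinear form. Using $Q\lesssim K$ on one argument and Lemma C.2(b) on the other, we obtain
$$|\langle\nu',\nu\rangle_S|\lesssim\|\nu'\|_{K^\circ}\|\nu\|_{Q^\circ}.\tag{C.1}$$
Also $w\phi_e=\phi_e(x)v^ew+w\phi_e^\circ$. By Lemma C.2(a,b),
$$\|w\phi_e\|_{Q^\circ}\le1+\|w\|_G\|\phi_e^\circ\|_{(1+u)G}\lesssim1.\tag{C.2}$$

*Step 2: testing.* Let $\Xi=\max_\pm|K\sigma(\pm x)|$, so that $|\sigma(\phi_e)|\le\Xi$. For $\beta\ge1$, define $\nu$ by $\sigma=(1+\beta w)\nu$. Since $w(\pm x)=0$, the hypothesis gives $\operatorname{Re}\langle w\nu,\sigma\rangle_K\le0$. Expanding,
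$$\beta\|w\nu\|_{K^\circ}^2+\operatorname{Re}\langle w\nu,\nu\rangle_{JG}\le|\langle w\nu,\nu\rangle_S|+\sum_e\frac{|\nu(w\phi_e)|\,\Xi}{\phi_e(x)} .$$
By (3.1),
$$\operatorname{Re}\langle w\nu,\nu\rangle_{JG}=\tfrac12\|\nu\|^2_{J(w+w')G}\ge c\|\nu\|^2_{Q^\circ}.$$
With (C.1) and (C.2), we obtain
$$\beta\|w\nu\|_{K^\circ}^2+c\|\nu\|_{Q^\circ}^2\le L^C\big(\|w\nu\|_{K^\circ}+\Xi\big)\|\nu\|_{Q^\circ}.$$
Take $\beta$ to be a large enough power of $L$. Young's inequality gives $\|\nu\|_{Q^\circ}+\|w\nu\|_{K^\circ}\lesssim\Xi$. Hence
$$\|\sigma\|_{Q^\circ}\le\|\nu\|_{Q^\circ}+\beta\|w\nu\|_{Q^\circ}\lesssim\Xi .$$

*Step 3: the masses at $\pm x$.* Lemma C.2(b) gives $\|\sigma^\circ\|_Q\lesssim\Xi$. The identity $\sigma(\phi_e)=\phi_e(x)\sigma(v^e)+\sigma^\circ(\phi_e)$ then gives $|\sigma(1)|+|\sigma(v)|\lesssim\Xi$. Thus $\|\sigma-\sigma^\circ\|_Q\lesssim\Xi$ as well. ∎

### C.2 Auxiliary Results

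**Lemma C.1.** *For $L\ge2$,*
$$K=-J\varrho+\sum_{j\ge0}r_ju^j,\qquad J=b_0+b_1u,\qquad c\le b_0,b_1\le L,\qquad|r_j|\le CL^3(j+1)^{-5/2}.$$
*Moreover $B\lesssim K\lesssim B$ and $\kappa_1^{(L)}\lesssim K$.*

*Proof.* We have $\kappa_0=\frac12+\frac1\pi\arcsin u$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Both series have nonnegative coefficients summing to $1$, with positive constant and linear terms. In particular $|\kappa_1|<1$ on $\overline{\mathbb D}\setminus\{1\}$, where $\mathbb D$ is the unit disk.

*Continuation.* We have $\kappa_1(\cos\vartheta)=\cos\varphi(\vartheta)$, where $\varphi(\vartheta)=\vartheta-\vartheta^2/(3\pi)+O(\vartheta^3)$ is analytic near $0$. Thus
$$1/\varphi(\vartheta)=1/\vartheta+1/(3\pi)+O(\vartheta),$$
and $\varphi$ preserves the disk $P=\{\operatorname{Re}(1/\vartheta)>C\}$ for large $C$. So $\kappa_1$ preserves $\Omega_0=\mathbb D\cup\cos P$. On $\Omega_0$ we have $|u|\le2$ and $|\kappa_0|\le1$.

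Let
$$\Omega=\{|u|<1+c,\ u\ne\pm1,\ |\arg(1-u)|<2\pi/3,\ |\arg(1+u)|<2\pi/3\}.$$
The points of $\Omega$ in a fixed neighborhood of $1$ lie in $\cos P$. By compactness, $\kappa_1$ maps the other points into $\mathbb D$ if $c$ is small. Hence $\kappa_1(\Omega)\subset\Omega_0$, and $K$ is analytic on $\Omega$ with $|K|\le C$, uniformly in $L$.

*Expansion.* For $|\vartheta|\le c/L$, the first $L$ iterates of $\varphi$ have modulus at most $2|\vartheta|$. So $K(\cos\vartheta)$ extends analytically to this disk with bound $C$. Its derivative at $0$ is $-(L+1)/(2\pi)$.

Next, $\kappa_1(-\cos\vartheta)=(\sin\vartheta-\vartheta\cos\vartheta)/\pi=O(\vartheta^3)$. So $K(-\cos\vartheta)$ extends analytically and boundedly to a fixed disk. Only the summand $\ell=0$ contributes to its derivative at $0$, which equals $-\gamma$ with $0<\gamma\le1/(2\pi L)$.

Define $b_0,b_1$ by $b_0+b_1=(L+1)/(2\pi)$ and $b_0-b_1=\gamma$. Then $K+J\varrho$ has no term linear in $\vartheta$ at either endpoint. Subtract a cubic polynomial in $u$ that matches the constant and quadratic terms at both endpoints. By Cauchy's estimates, its coefficients are $O(L^2)$, and what remains is $O(L^3|1-u^2|^{3/2})$ on $\Omega$.

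The transfer theorem [7, Theorems VI.3 and VI.5] states that a function analytic on $\Omega$ and bounded by $|1-u^2|^{3/2}$ has $j$-th Taylor coefficient at most $C_\Omega(j+1)^{-5/2}$ in modulus. This proves the expansion, and with it $K\lesssim B$.

*Lower bound.* Coefficientwise, the summand $\ell=0$ of $LK$ dominates
$$c\,u(1+u)\kappa_0(u)\prod_{j=2}^{L-1}\kappa_0\big(\kappa_1^{(j)}(0)\big).$$
The product is at least $L^{-C}$, because $\arccos\kappa_1^{(j)}(0)\le\min\{\pi/2,C/j\}$ [2, Lemma C.12]. For $j\ge1$, the $j$-th coefficient of $u(1+u)\kappa_0$ is at least $cj^{-3/2}$. The summand $\ell=L-1$ has constant term at least $1/(2\pi)$. Hence $B\lesssim K$.

Finally, $\kappa_1\le1/\pi+u\kappa_0$ coefficientwise. Composing with $\kappa_1^{(L-1)}$ gives $\kappa_1^{(L)}\preceq1/\pi+LK\lesssim K$. ∎

**Lemma C.2.**

*(a) $ww'\preceq G$, $\ \Gamma\preceq G$, $\ G\lesssim B\lesssim(1+u)(1+G)$, and $Q\lesssim B$.*

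*(b) $\|\nu^\circ\|_Q\lesssim\|\nu\|_{Q^\circ}$ and $\|f^\circ\|_{(1+u)G}\lesssim\|f\|_B$.*

*(c) $B'\lesssim Q$.*

*(d) $\|f^\circ\,(1-e^{-sw})\|_Q\lesssim\sqrt s\,\|f\|_B$ for $s>0$.*

*Proof.* (a) Write $1-\varrho=\sum_{j\ge1}c_ju^{2j}$, where $c_j>0$, $c_1=1/2$ and $\sum c_j=1$. Let $V_j(y)=y^{\otimes2j}-x^{\otimes2j}$. Then
$$G=\sum_jc_j\langle V_j(y),V_j(y')\rangle,\qquad w=-\sum_jc_j\langle V_j,x^{\otimes2j}\rangle,$$
and $\Gamma$ is the term $j=1$ of the first sum. This gives $\Gamma\preceq G$, and $ww'\preceq G$ follows by Cauchy–Schwarz. The remaining claims follow from $\|\nu\|_G=\|\nu-\nu(1)\delta_x\|_{1-\varrho}$ and the comparisons for $B$ in Appendix A.

(b) Suppose $\nu(1)=\nu(v)=0$, and let $X=\nu(y\otimes V_1)$. Contracting this tensor gives
$$X[x,\cdot,x]-X[\cdot,x,x]=\nu(v^2y-vx)-\nu(v^2y-y)=\nu(y).$$
Therefore
$$\|\nu\|_{1+u}^2=|\nu(y)|^2\le4|X|^2=8\|\nu\|^2_{u\Gamma}.$$
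Apply this to $\nu^\circ$. We get the first claim, and by (a) also $\|\nu^\circ\|_B\lesssim\|\nu\|_{(1+u)G}$. The second claim is the dual of this inequality.

(c) Use $\varrho^3=\varrho^2(w+w')-\varrho^2G$, the identity $\varrho^2=(w+w')^2-2ww'-2\Gamma$, and (3.1). They give
$$\varrho^3=(w+w')(1-u^2-ww'-\Gamma)+2G(ww'+\Gamma)-\tfrac12G\cdot(w+w')G .$$
The subtracted kernel is positive semidefinite by (3.1). Hence
$$\varrho^3\preceq(1+ww')(1+u^2+ww'+\Gamma)+4G^2 .$$
Now $u^2\preceq2+4\Gamma$ and $ww'(ww'+\Gamma)\preceq2G^2$. So $\varrho^3+2u^2\lesssim1+G^2+ww'+\Gamma$. The binomial series gives $B'\preceq C(1+u)(\varrho^3+2u^2)$, which proves (c).

(d) Combine $(1+u)G\cdot G\preceq Q$ with (b) and (A.1). ∎

## D Extending the Labels

Put $r_0=\Delta/\Lambda$ and $s_0=\Lambda/r_0$.

### D.1 Main Result

**Lemma D.1.** *For each $x\in\mathcal M$ there is a function $f$ such that $f-f_\star$ is negligible on $\mathcal M$ and*
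$$\|f\|_{Q_x}\lesssim\Lambda^C\sqrt A\,\Delta^{-(d+1)/2}.$$

*Proof.* The function $w$ is $1$-Lipschitz, and $\min_\pm|y\mp x|\le\sqrt2\,w(y)$. Let $b$ be the common label on $\mathcal M\cap\mathbb B(-x,\Delta/3)$, or $0$ if that set is empty. With $g$ from Lemma D.3, put
$$g_\star=f_\star(x)\,g+b\,(1-g).$$
Then $f_\star-g_\star$ is negligible on $\mathcal M\cap\{w\le3r_0\}$.

Take the functions $\psi_{j,p}$ of Lemma D.2. For $R=2^ir_0\le1$ with $i\ge1$, define
$$f_R=\sum_{j}\ \sum_{p\in P_j:\ R\le w(p)<2R}\big(f_\star(p)-g_\star\big)\psi_{j,p},$$
and let
$$f=g_\star+\sum_Rf_R^\circ\,\big(1-e^{-\Lambda w/R}\big).$$

The centers occurring in $f_R$ lie in $\mathbb B(x,3R)\cup\mathbb B(-x,3R)$. Lemmas D.2(iii) and D.3 and the product bound for $B$ give $\|f_R\|_B\le C\Lambda^2\sqrt{AR^ds_0^{d+1}}$. By Lemma C.2(c,d),
$$\|f\|_{Q_x}\lesssim\Lambda^2+\Lambda^{5/2}\sqrt{As_0^{d+1}}\sum_RR^{(d-1)/2}.$$
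There are at most $\Lambda$ values of $R$, and $d\ge1$. This proves the norm bound.

By Lemma D.2(ii), $f_R$ is negligible where $w\le R/2$, in particular at $\pm x$. Elsewhere $e^{-\Lambda w/R}\le e^{-\Lambda/2}$. So $f$ differs negligibly from $g_\star+\sum_Rf_R$.

For $y\in\mathcal M$, write
$$f_\star(y)-g_\star(y)=\sum_{j,p}\big(f_\star(y)-g_\star(y)\big)\psi_{j,p}(y).$$
The terms with $|y-p|\ge r_0$ have negligible total, both here and in $\sum_Rf_R(y)$. In the other terms, $f_\star(y)=f_\star(p)$. If one of them has $w(p)<2r_0$, then $w(y)\le3r_0$ and its coefficient is negligible. Hence $f_\star-g_\star-\sum_Rf_R$ is negligible on $\mathcal M$. ∎

### D.2 Supporting Results

**Lemma D.2 (Partition of unity).** *There are finite sets $P_j\subset\mathcal M$ for $j\ge0$, and functions $\psi_{j,p}$ on $\mathbb S$ for $p\in P_j$, with these properties.*

*(i) $\sum_{j,p}\psi_{j,p}=1$ on $\mathcal M$.*

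*(ii) For $y\in\mathbb S$, we have $\sum_{j,p}|\psi_{j,p}(y)|\le CAs_0^d$, and the part of this sum with $|y-p|\ge r_0$ is negligible.*

*(iii) If $|a_{j,p}|\le1$, and $a_{j,p}=0$ for $p$ outside a ball of radius $R\ge1/s_0$, then $\|\sum a_{j,p}\psi_{j,p}\|_B\le C\sqrt{AR^ds_0^{d+1}}$.*

*Proof. Step 1: local norms.* Let $w_p=|\cdot-p|$ and $E_s=e^{-s|y-y'|}$. Let $G_p$ be as in Appendix A, for the Euclidean distance. Write $\|\cdot\|_{p,s}$ for the norm of the kernel $e^{sG_p}$. This norm decreases in $s$. Since $E_s=e^{-sw_p}e^{sG_p}e^{-sw_p'}$,
$$\|e^{-sw_p}f\|_{E_s}=\|f\|_{p,s},\qquad\|ff'\|_{p,s+s'}\le\|f\|_{p,s}\|f'\|_{p,s'}.\tag{D.1}$$
For $s'\ge s$ we have $e^{s'G_p}\succeq(s'/s)(e^{sG_p}-1)$, and $e^{sG_p}-1$ vanishes at $p$. Therefore
$$\|f\|_{p,s'}\le|f(p)|+\sqrt{s/s'}\,\|f\|_{p,s}.\tag{D.2}$$
Also $w_p-w_{p'}=G_p(\cdot,p')-|p-p'|$ and $G_p(p',p')=2|p-p'|$. Using $\|e^f\|^2_{e^P}\le e^{\|f\|_P^2}$ and (A.1), we get for $a>0$
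$$\|e^{s(w_p-w_{p'})}\|_{p,as}\le e^{-(1-1/a)s|p-p'|},\qquad\|e^{-sw_p}\|_{p,s}\le2.\tag{D.3}$$

*Step 2: one scale.* Let $s_j=s_0q^j$, where $q\ge2$ is chosen below. Let $P_j$ be a maximal $1/s_j$-separated subset of $\mathcal M$. For $z\in\mathcal M$ and each of the finitely many constants $\gamma>0$ used below, (H2) gives
$$\sum_{p\in P_j}e^{-\gamma s_j|p-z|}\le A_0\sum_{i\ge0}(i+1)^de^{-\gamma i}+A(2s_j)^de^{-\gamma s_j\Delta}\le H_\gamma.\tag{D.4}$$
The second term is at most $1$ for large $C_0$, so $H_\gamma$ depends only on $(\gamma,d,A_0)$.

Put $S_j=H_1^{-1}\sum_{p\in P_j}e^{-s_jw_p}$. Then $1/(eH_1)\le S_j\le1$ on $\mathcal M$. By (D.1), (D.3) with $a=2$, and (D.4), we have $\|S_j\|_{z,3s_j}\le C$ for $z\in\mathcal M$. So (D.2) yields a constant $b\ge3$, independent of $q$, such that
$$\|1-S_j\|_{z,bs_j}\le\gamma_0:=1-\frac1{2eH_1}.$$

*Step 3: all scales.* Choose an integer $m$ with $\gamma_0^m\le(4mb+1)^{-(d+1)}$, and set $q=4mb+1$. Let $\Pi_j=\prod_{i<j}(1-S_i)^m$. Since $mb\sum_{i<j}s_i\le s_j/4$,
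$$\|\Pi_j\|_{z,s_j/4}\le q^{-(d+1)j}\qquad(z\in\mathcal M).\tag{D.5}$$
Define
$$\psi_{j,p}=H_1^{-1}\sum_{l=1}^m(-1)^{l-1}\binom ml\,e^{-s_jw_p}S_j^{l-1}\,\Pi_j .$$
Then $\sum_p\psi_{j,p}=\Pi_j-\Pi_{j+1}$. Since $\Pi_0=1$ and $\Pi_j\to0$ on $\mathcal M$, this proves (i).

*Step 4: norms.* Take $a=1+1/(2m)$. By (D.3) and (D.4), $\|e^{s_jw_p}S_j\|_{p,as_j}\le C$. Write
$$e^{-s_jw_p}S_j^{l-1}\Pi_j=e^{-s_jw_p/4}\,g_{j,p,l},\qquad g_{j,p,l}=e^{-(l-1/4)s_jw_p}\big(e^{s_jw_p}S_j\big)^{l-1}\Pi_j .$$
We have $(l-1)a+\frac14\le l-\frac14$. So (D.1) and (D.5) give
$$\sup_{\mathbb S}|g_{j,p,l}|\le\|g_{j,p,l}\|_{E_{(l-1/4)s_j}}\le Cq^{-(d+1)j}.$$
Together with $|P_j|\le A(2s_j)^d$ and $s_jr_0\ge\Lambda$, this proves (ii).

For fixed $j$ and $l$, the function $\sum_pa_{j,p}e^{-s_jw_p/4}g_{j,p,l}$ is the diagonal restriction of $\sum_pa_{j,p}E_{s_j/4}(\cdot,p)\otimes g_{j,p,l}$. Its squared norm for the product kernel $E_{ls_j}$ is therefore at most
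$$Cq^{-2(d+1)j}\sum_{p,p'}|a_{j,p}a_{j,p'}|\,e^{-s_j|p-p'|/4}\le Cq^{-2(d+1)j}A(Rs_j)^d,$$
by (D.4) and (H2). By (A.1), its $B$-norm is at most $Cq^{-(d+1)j/2}\sqrt{AR^ds_0^{d+1}}$. Summing over $l$ and $j$ proves (iii). ∎

**Lemma D.3.** *For each $x\in\mathbb S$ there is $g:\mathbb S\to[0,1]$ with $g(x)=1$, $g(-x)=0$ and $\|g\|_{B'}\le C\Lambda^2$. On $\{w\le\Lambda^{-1/2}\}$, it is within $C2^{-\Lambda}$ of $1$ near $x$ and of $0$ near $-x$.*

*Proof.* Let $\beta(s)=(1-s^2)/(1-s^2+1/\Lambda)$. Put $g(y)=F(\langle x,y\rangle)$, where
$$F(a)=\int_{-1}^a\beta^\Lambda\Big/\int_{-1}^1\beta^\Lambda .$$
The denominator is at least $e^{-4/3}$, from the interval $|s|\le1/2$. Where $0\le1-s^2\le1/\Lambda$, we have $\beta\le1/2$. This proves the pointwise claims.

On the closed complex unit disk, $|\beta|\le1$ and $|\beta'|\le2\Lambda$, so $|F''|\le C\Lambda^2$. By Parseval's identity, the Taylor coefficients of $F$ satisfy $\sum_j(j+1)^4F_j^2\le C\Lambda^4$. This gives the norm bound. ∎
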